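\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CP}{\overline{\mathbb{C}_+}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[Theorem]{Assumption}
\newtheorem{remark}[Theorem]{Remark}

\begin{document}

\title[Finite-Time Output Tracking of the Boussinesq Equations]{Local Robust Finite-Time Output Tracking of the Nonlinear Boussinesq Equations with Generic Inlet Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study output tracking for the nonlinear Boussinesq equations near a steady state in a two-dimensional polygonal room. The $p$ outputs are means of velocity or temperature over convex polygonal zones and weighted outflow rates. Each input and output passes through its own stable minimum phase actuator or sensor. We assume that the linearization is detectable and that the steady temperature is nondegenerate on the boundaries of the temperature zones. For $p$ generic pressure inputs and $p$ generic auxiliary inputs on an arbitrarily small part of the inlet, we construct a finite-dimensional switching error feedback controller which makes the tracking error exactly zero after a prescribed time. This holds for small initial states and for all small, sufficiently smooth references and disturbances, without any model of these signals. It persists under small changes of the physical parameters. Stabilizability and the absence of transmission zeros are proved rather than assumed.
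\end{abstract}
\keywords{Robust output regulation, Boussinesq equations, boundary control, transmission zeros, sliding mode control}
\maketitle

\section{Introduction}

We consider the control of air flow and temperature in a two-dimensional room described by the Boussinesq equations. The control acts through an inlet, and the actuators and sensors have finite-dimensional dynamics of their own. For the linearization of this model, Huhtala, Paunonen and Hu \cite[Thm.~3.5]{HPH} proved that a finite-dimensional error feedback controller robustly drives the output $y(t)$ to a reference $y_{ref}(t)$ as $t\to\infty$. Their references and disturbances are finite sums of sinusoids with known frequencies and polynomial coefficients. Their theorem assumes stabilizability, detectability and the absence of transmission zeros at those frequencies, and in their example these properties are checked numerically.

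In this paper the plant is the nonlinear system and the control goal is
\begin{equation}\label{Eq:goal}
y(t)=y_{ref}(t)\qquad\text{for all }t\ge t_*,
\end{equation}
where $t_*>0$ is prescribed. The reference and the disturbance $f$ are arbitrary functions for which
\begin{equation}\label{Eq:signals}
P=\|y_{ref}\|_{W^{r+1,\infty}(\R_+;\R^p)}+\|f\|_{W^{r+1,\infty}(\R_+;H_b')}
\end{equation}
is small. Here $r$ is an explicit integer, and the space $H_b'$ contains both in-domain and boundary disturbances. Our main result, Theorem~\ref{thm:main}, gives a robust finite-dimensional controller which achieves \eqref{Eq:goal} for all small initial states and measures only the error $e=y-y_{ref}$. The steady state may be large and unstable. Of the three spectral hypotheses of \cite{HPH} we keep only detectability, which is necessary for stabilizing the linearized model. The other two are proved for generic input shapes in Proposition~\ref{prop:generic}, which also applies to the linear problem of \cite{HPH} with the minimal number $p$ of inputs.

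Theorem~\ref{thm:main} needs more structure than the linear result. It uses $2p$ inputs with generic shapes, and separate stable minimum phase actuators and sensors. The outputs are means over convex polygonal zones and weighted outflow rates. The steady temperature must be nondegenerate, which for a zone where only temperature is measured means that its boundary is not an isotherm. Boundary temperature observations are covered by the linear part of Proposition~\ref{prop:generic}, but not by Theorem~\ref{thm:main}.

For the heat equation observed away from the control, \eqref{Eq:goal} is impossible for general references of finite smoothness; see \cite{BZ,DL} for the role of Gevrey classes in that problem. The room behaves differently because the fluid is incompressible. A pressure applied at the inlet immediately accelerates a potential flow in the whole room, and this flow transports the steady temperature. We show that velocity observations therefore have relative degree one and temperature observations relative degree two. We also show that the corners of the zones prevent the existence of a transmission zero common to all input shapes. These facts allow us to reduce the nonlinear plant, by a finite-dimensional linear compensator, to $p$ scalar ODEs with small perturbations. The ODEs are then controlled by a sliding mode law.

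The closest nonlinear results known to us concern approximate local regulation of periodic signals, for distributed parameter systems in \cite{NB} and for fluid flows with in-domain inputs in \cite{HP}. Tracking designs for fluids based on the regulator equations can be found in \cite{AG}. Finite-dimensional regulators for linear parabolic systems are designed in \cite{PP,LFW}, and unknown frequencies for linear systems are treated in \cite{PA}, in each case for signals generated by an exosystem. An obstruction to exact robust nonlinear regulation by smooth finite-dimensional controllers is proved in \cite{BAM}. We are not aware of an earlier result on exact robust tracking of unmodeled signals for the Boussinesq or Navier--Stokes equations with boundary control and non-collocated observation.

Several of our tools are borrowed. The switching law and the differentiator are due to Levant \cite{L03,L05}. The corner argument adapts an idea of Bl{\aa}sten \cite{Bl} for the Helmholtz equation. The unique continuation argument is a version of Carleman's \cite{Car}, and its use for generic stabilizability follows \cite{BT}. Potential flows are a classical tool in fluid controllability \cite{Cor,GH}, and our compensator performs a form of squaring down \cite{SS}.

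The paper is organized in four further sections. Section~\ref{Sec:model} presents the room model and determines its high-frequency behavior and its zeros. Section~\ref{Sec:ROR} contains the controller design and the main theorem. Section~\ref{Sec:example} applies the results to the room of \cite{HPH}, and Section~\ref{Sec:conclusion} concludes.

Our notation is as follows. We write $\CP$ for the closed right half-plane, $\LL(X,Y)$ for the bounded linear operators and $|\cdot|$ for the maximum norm of a signal value. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, and a subscript indicates the domain of integration. Real spaces are complexified in frequency domain arguments. The constant $c$ may change from line to line.

\section{The Room Model}\label{Sec:model}

The room $\Omega\subset\R^2$ is the interior of a simple polygon with boundary $\Gamma$ and outward normal $n$. The inlet $\Gamma_I$ and the outlet $\Gamma_O$ are open line segments in $\Gamma$ with disjoint closures. The walls $\Gamma_W=\Gamma\setminus(\Gamma_I\cup\Gamma_O)$ may contain a heating strip $\Gamma_H$, which we do not use for control. All controls act on a nonempty open segment $\Gamma_0$ with $\overline{\Gamma_0}\subset\Gamma_I$.

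\subsection{The Translated Boussinesq Equations with Actuation and Sensing}

Let $x_{ss}=(w_{ss},T_{ss})$ be the velocity and temperature of a weak steady state. The deviation $x=(v,\theta)$ from it satisfies
\begin{subequations}\label{Eq:Bouss}
\begin{align}
\dot v&=\tfrac1{Re}\Delta v-((w_{ss}+v)\cdot\nabla)v-(v\cdot\nabla)w_{ss}-\nabla\mathsf p+\hat e_2\tfrac{Gr}{Re^2}\theta,\\
\dot\theta&=\tfrac1{RePr}\Delta\theta-(w_{ss}+v)\cdot\nabla\theta-v\cdot\nabla T_{ss},\qquad \nabla\cdot v=0 .
\end{align}
With $\epsilon(v)=\frac12(\nabla v+\nabla v^T)$ and $\mathcal T=\frac2{Re}\epsilon(v)-\mathsf pI$, the boundary conditions are
\begin{align}
&\big(\mathcal Tn+\alpha_vv,\ \tfrac1{RePr}\partial_n\theta+\alpha_\theta\theta\big)\big|_{\Gamma_I}=\textstyle\sum_{i=1}^m b_i\,u_{b,i}(t),\\
&\mathcal Tn|_{\Gamma_O}=0,\quad v|_{\Gamma_W}=0,\quad \partial_n\theta|_{\Gamma_O\cup\Gamma_H}=0,\quad \theta|_{\Gamma_W\setminus\Gamma_H}=0 .
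\end{align}
\end{subequations}
Here $\alpha_v,\alpha_\theta\ge0$, and the shapes $b_i\in L^2(\Gamma_0;\R^3)$ are extended by zero. The boundary input $u_b$ and the observation $y_b=C_bx\in\R^p$ are related to the plant input $u$ and output $y$ by
\begin{equation}\label{Eq:actsens}
\dot x_a=A_ax_a+B_au,\quad u_b=C_ax_a,\qquad \dot x_s=A_sx_s+B_sy_b,\quad y=C_sx_s .
\end{equation}
As in \cite{HPH}, we call \eqref{Eq:Bouss}--\eqref{Eq:actsens} the \emph{cascade system}.

\begin{assumption}\label{ass:actsens}
The matrices $A_a$ and $A_s$ are Hurwitz. The transfer functions $P_a$ and $P_s$ of the actuator and the sensor are square, diagonal, and invertible at every point of $\CP$.
\end{assumption}

Thus $P_a(s)=\diag(s^{-k^a_i})(D_a+O(1/s))$ and $P_s(s)=\diag(s^{-k^s_j})(D_s+O(1/s))$, with relative degrees $k_i^a,k_j^s\ge1$ and invertible diagonal matrices $D_a,D_s$.

\begin{assumption}\label{ass:obs}
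The components $y_{b,j}$ are linearly independent functionals on the space $H_b$ defined below, and each of them is
\begin{enumerate}[(a)]
\item the mean of $v_1$ or of $v_2$ over a zone $\Omega_j$,
\item the mean of $\theta$ over a zone $\Omega_j$, or
\item a weighted outflow rate $\langle c_j,v\cdot n\rangle_{\Gamma_O}$ with $c_j\in C^\infty(\overline{\Gamma_O})$.
\end{enumerate}
The zones are open convex polygons with closures in $\Omega$. Any two of them are equal or have disjoint closures.
\end{assumption}

For a mean of $v_1$, $v_2$ or $\theta$ we put $\tau_j=\xi_1$, $\tau_j=\xi_2$ or $\tau_j=-T_{ss}$, respectively, where $\xi$ is the spatial variable.

\begin{assumption}\label{ass:temp}
On the boundary of each zone, the functions $\tau_j$ belonging to that zone and the constant $1$ are linearly independent.
\end{assumption}

This is automatic for zones without a temperature observation. If only temperature is observed in $\Omega_j$, it says that $T_{ss}$ is not constant on $\partial\Omega_j$.

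\subsection{Abstract Formulation of the Control System}

Let
\begin{align*}
H_v&=\{v\in H^1(\Omega)^2\mid\nabla\cdot v=0,\ v|_{\Gamma_W}=0\},\\
H_\theta&=\{\theta\in H^1(\Omega)\mid\theta|_{\Gamma_W\setminus\Gamma_H}=0\},\qquad H_b=H_v\times H_\theta,
\end{align*}
and let $X_b$ be the closure of $H_b$ in $L^2(\Omega)^3$. The only regularity we require of the steady state is $x_{ss}\in H_b$. For $-1\le a\le1$ let $X^a=[H_b',H_b]_{(1+a)/2}$, with norm $\|\cdot\|_a$. Then $X^0=X_b$, and $X^a\subset H^a(\Omega)^3\subset L^{2/(1-a)}(\Omega)^3$ for $0\le a<1$. For $\Psi=(\psi,\phi)\in H_b$ define
\begin{align*}
\langle N(x,x'),\Psi\rangle&=-\langle(v\cdot\nabla)v',\psi\rangle_\Omega-\langle v\cdot\nabla\theta',\phi\rangle_\Omega,\\
\langle A_\theta\theta,\phi\rangle&=-\tfrac1{RePr}\langle\nabla\theta,\nabla\phi\rangle_\Omega-\alpha_\theta\langle\theta,\phi\rangle_{\Gamma_I},\\
\langle A_bx,\Psi\rangle&=-\tfrac2{Re}\langle\epsilon(v),\epsilon(\psi)\rangle_\Omega-\alpha_v\langle v,\psi\rangle_{\Gamma_I}+\langle A_\theta\theta,\phi\rangle\\
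&\quad+\tfrac{Gr}{Re^2}\langle\theta,\psi_2\rangle_\Omega+\langle N(x_{ss},x)+N(x,x_{ss}),\Psi\rangle,
\end{align*}
and $\langle B_bu_b,\Psi\rangle=\sum_iu_{b,i}\langle b_i,\Psi\rangle_{\Gamma_0}$. With a disturbance $f(t)\in H_b'$ included, the weak form of \eqref{Eq:Bouss} is
\begin{equation}\label{Eq:abstract}
\dot x=A_bx+N(x,x)+B_bu_b+f .
\end{equation}
H\"older's inequality gives
\begin{equation}\label{Eq:N}
\|N(x,x')\|_{-1/2}\le c\|x\|_{1/2}\|x'\|_1\le c\|x\|_0^{1/2}\|x\|_1^{1/2}\|x'\|_1 .
\end{equation}
By \eqref{Eq:N} and Korn's inequality, $-A_b\in\LL(H_b,H_b')$ satisfies G{\aa}rding's inequality. So $A_b$ generates an analytic semigroup and has compact resolvent, cf.\ \cite[Thm.~2.3]{HPH}.

Solutions of \eqref{Eq:abstract} are taken in $C([0,t_1];X_b)\cap L^2(0,t_1;H_b)$, which embeds in $L^4(0,t_1;X^{1/2})$. They are unique. Indeed, the difference $\tilde x$ of two solutions $x,x'$ satisfies the energy identity, and
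\[
|\langle N(\tilde x,x)+N(x',\tilde x),\tilde x\rangle|\le\varepsilon\|\tilde x\|_1^2+c_\varepsilon\big(\|x\|_1^2+\|x'\|_{1/2}^4\big)\|\tilde x\|_0^2 ,
\]
so Gronwall's lemma applies.

For $0<\gamma\le\frac12$ let $\Sigma_\gamma=\{s\ne-\gamma\mid|\arg(s+\gamma)|<\frac\pi2+\vartheta\}$, where $\vartheta>0$ is small and may be decreased finitely many times. For large $s$ in such a sector, $R(s)=(s-A_b)^{-1}$ satisfies
\begin{equation}\label{Eq:res}
\begin{aligned}
\|R(s)\|_{\LL(X^a,X^b)}&\le c|s|^{-1+(b-a)/2},&& a\le b,\\
\|sR(s)-I\|_{\LL(X^a,X^b)}&\le c|s|^{(b-a)/2},&& b\le a .
\end{aligned}
\end{equation}
For $a,b\in\{-1,1\}$ these are the standard consequences of G{\aa}rding's inequality, and the other cases follow by interpolation. Uniqueness and \eqref{Eq:res} remain valid when finite-dimensional linear dynamics are coupled to \eqref{Eq:abstract} through $B_b$ and $C_b$. We keep the notation $\|\cdot\|_a$ for the enlarged spaces.

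We say that an $\LL(E,F)$-valued function $M$ has \emph{order} $a$ if it is analytic on $\Sigma_\gamma$ and $\|M(s)\|\le c(1+|s|)^a$ there. Let $M(\partial_t)$ be the causal operator with transfer function $M$. Let $\CC^\sigma(E)=B^\sigma_{\infty,\infty}(\R;E)$, which is the H\"older space for noninteger $\sigma>0$. For integers $0\le j<\sigma$ we have $\CC^\sigma\subset W^{j,\infty}\subset\CC^j$. We use two standard facts.
\begin{enumerate}[(M1)]
\item If $M$ has order $a$, then $M(\partial_t)\in\LL(\CC^\sigma(E),\CC^{\sigma-a}(F))$. This follows from Cauchy's estimates and \cite[Thm.~6.2]{Am}.
\item If $M$ has order $-a$ with $0<a<1$, then $M(\partial_t)$ is convolution with a kernel bounded by $c\,t^{a-1}e^{-\gamma t}$. This follows by deforming the Bromwich contour.
\end{enumerate}

From now on $\delta=1/50$ and $1/q=1-\delta/2$. Products of functions in $X^\delta$ and $L^2$ then lie in $L^q$.

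\begin{Lemma}\label{lem:heat}
The function $R_\theta(s)=(s+1-A_\theta)^{-1}$ has order $0$ in $\LL(H_\theta',H_\theta)$ and order $-\delta/2$ in $\LL(L^q,H_\theta)$. Let $m_j=|\Omega_j|^{-1}1_{\Omega_j}$. There is $\delta_1\in(0,\delta/2]$ such that $(s+1)\langle m_j,R_\theta(s)\,\cdot\,\rangle-\langle m_j,\cdot\,\rangle$ has order $-\delta_1$ in $\LL(L^q,\C)$.
\end{Lemma}
\begin{proof}
Since $q'=2/\delta$, we have $[L^2,H_\theta]_{1-\delta}\subset L^{q'}$. The first two claims are thus \eqref{Eq:res} for $A_\theta$, with $b=1$ and $a=-1$ or $a=\delta-1$. By symmetry of $A_\theta$, the last functional is represented by $(s+1)R_\theta(s)m_j-m_j$. As $m_j\in H^{1/4}(\R^2)$ has compact support in $\Omega$, it lies in $[L^2,H_\theta]_{1/4}$, so this function has order $-1/8$ in $L^2$. It has order $0$ in $L^{2q'}$, because the semigroup of $A_\theta$ is symmetric and sub-Markovian, hence bounded analytic on $L^{2q'}$ with an angle and a bound depending only on $q$ \cite[Thm.~1.4.2]{Da}. H\"older's inequality gives a negative order in $L^{q'}$.
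\end{proof}

\subsection{The Pressure Inputs}

A \emph{pressure input} has the shape $b=(gn,0)$ with a profile $g\in C_c^\infty(\Gamma_0)$. We equip the space of profiles with the $C^2$-norm. Let $h_g\in H^1(\Omega)$ solve
\[
\Delta h_g=0,\qquad h_g|_{\Gamma_I}=g,\qquad h_g|_{\Gamma_O}=0,\qquad\partial_nh_g|_{\Gamma_W}=0 .
\]
Then $\langle gn,\psi\rangle_{\Gamma_0}=\langle\nabla h_g,\psi\rangle_\Omega$ for $\psi\in H_v$. A pressure input therefore acts in \eqref{Eq:abstract} as the body force $(\nabla h_g,0)$.

\begin{Lemma}\label{lem:potential}
We have $(\nabla h_g,0)\in X^{2\delta}$, with norm at most $c\|g\|_{C^2}$.
\end{Lemma}
\begin{proof}
Let $\|g\|_{C^2}=1$. All singular exponents of the mixed problem in a simple polygon exceed $1/4$, so $\|h_g\|_{H^{6/5}}\le c$ \cite[Ch.~2]{Gr}. Write $\nabla h_g=\nabla^\perp\sigma$ with $\sigma\in H^{6/5}(\Omega)$ of mean zero. The function $\sigma$ is constant on each of the two disjoint closed arcs forming $\Gamma_W$. Hence $\sigma=\sigma_*+\sigma_0$, where $\sigma_*$ is smooth and locally constant near $\Gamma_W$, and $\sigma_0|_{\Gamma_W}=0$. Extend $\sigma_0$ to an element of $H^{6/5}(\R^2)\subset W^{1,5/2}(\R^2)$.

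Let $U_\varepsilon$ be the $2\varepsilon$-neighborhood of $\Gamma_W$. Cover it by boundedly overlapping discs of radius $4\varepsilon$ centered on $\Gamma_W$. Morrey's inequality on each disc gives $\|\sigma_0\|_{L^{5/2}(U_\varepsilon)}\le c\varepsilon$. Choose $\chi_\varepsilon$ vanishing near $\Gamma_W$ and equal to $1$ outside $U_\varepsilon$, with $|\nabla^j\chi_\varepsilon|\le c\varepsilon^{-j}$ for $j\le2$. Since $|U_\varepsilon|\le c\varepsilon$, H\"older's inequality yields $\|\nabla((1-\chi_\varepsilon)\sigma_0)\|_{L^2}\le c\varepsilon^{1/10}$. The mollification $\sigma_\varepsilon$ of $\sigma_0$ at scale $\varepsilon$ satisfies $\|\nabla(\chi_\varepsilon(\sigma_\varepsilon-\sigma_0))\|_{L^2}\le c\varepsilon^{1/5}$. Thus $\psi_\varepsilon=\nabla^\perp(\sigma_*+\chi_\varepsilon\sigma_\varepsilon)$ belongs to $H_v$, and
\[
\|\nabla h_g-\psi_\varepsilon\|_{L^2}\le c\varepsilon^{1/10},\qquad\|\psi_\varepsilon\|_{H^1}\le c\varepsilon^{-2}.
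\]
This bounds $(\nabla h_g,0)$ in $(X_b,H_b)_{1/21,\infty}$, which embeds in $X^{2\delta}$ because $2\delta<1/21$.
\end{proof}

Fix a small disc $\mathbb D$, away from the zones and from $\overline{\Gamma_O}$, which meets $\Gamma$ exactly in a diameter contained in $\Gamma_0$. The open sets
\[
\Omega'=\Omega\cup\mathbb D,\qquad\Omega''=\Omega'\setminus\textstyle\bigcup_j\overline{\Omega_j}
\]
are connected. For observations of types (a) and (b), put $\beta_j=m_j\nabla\tau_j$. For type (c), choose a smooth $\tau_j$ which equals $c_j$ on $\Gamma_O$ and vanishes near the closures of $\Gamma_I$, $\mathbb D$ and the zones, and put $\beta_j=\nabla\tau_j$. For types (a) and (c) we then have $y_{b,j}=\langle\beta_j,v\rangle_\Omega$. Given profiles $g_1,\dots,g_p$, let $B_0\in\LL(\R^p,X^{2\delta})$ be their control operator, and let
\[
\Pi=\big(\langle\beta_j,\nabla h_{g_i}\rangle_\Omega\big)_{j,i=1}^p .
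\]

\begin{Lemma}\label{lem:Pi}
Under Assumptions \ref{ass:obs} and \ref{ass:temp}, the matrix $\Pi$ is invertible for an open and dense set of $(g_1,\dots,g_p)\in C_c^\infty(\Gamma_0)^p$.
\end{Lemma}
\begin{proof}
The determinant is a continuous multilinear function of the profiles, so it suffices to show that it is not identically zero. Otherwise there is $\eta\in\R^p\setminus\{0\}$ such that $\beta=\sum_j\eta_j\beta_j$ is orthogonal to every $\nabla h_g$. Let $V_0$ consist of the $H^1$-functions vanishing on $\Gamma_I\cup\Gamma_O$, and let $\kappa\in V_0$ solve
\begin{equation}\label{Eq:kappa}
\langle\beta-\nabla\kappa,\nabla\varphi\rangle_\Omega=0\qquad\text{for all }\varphi\in V_0 .
\end{equation}
Since $\langle\nabla\kappa,\nabla h_g\rangle_\Omega=0$, this identity also holds for $\varphi=h_g$, and therefore for all $\varphi\in C_c^\infty(\Omega')$. Let $\tau_O$ be the sum of the terms $\eta_j\tau_j$ of type (c). The extension of $\tau_O-\kappa$ by zero is harmonic in $\Omega''$ and vanishes on a half-disc, so it vanishes in $\Omega''$. Its trace on $\Gamma_O$ is $\sum\eta_jc_j$. Hence $\eta_j=0$ for type (c), and $\kappa=0$ outside the zones.

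On a zone $Z$ we have $\beta=\nabla\tau$ with $\tau=|Z|^{-1}\sum_{\Omega_j=Z}\eta_j\tau_j$. Take $\varphi=\chi(\tau-\kappa)$ in \eqref{Eq:kappa}, where $\chi=1$ on $Z$ and $\chi$ is supported near $\overline Z$. This gives $\nabla(\tau-\kappa)=0$ in $Z$, so $\tau$ is constant on $\partial Z$. Assumption~\ref{ass:temp} now yields $\eta=0$, a contradiction.
\end{proof}

Put $d_j=1$ for types (a) and (c), and $d_j=2$ for type (b).

\begin{Lemma}\label{lem:degree}
Under Assumption \ref{ass:obs}, $\diag(s^{d_j})\,C_bR(s)B_0=\Pi+O(|s|^{-\delta_1})$ as $s\to\infty$ in $\Sigma_{1/2}$.
\end{Lemma}
\begin{proof}
Let $(v,\theta)=R(s)(\nabla h_g,0)$. By \eqref{Eq:res} and Lemma~\ref{lem:potential},
\begin{equation}\label{Eq:lead}
s(v,\theta)=(\nabla h_g,0)+O(|s|^{-\delta/2})\quad\text{in }X^\delta,
\end{equation}
which settles types (a) and (c). Moreover $\theta=R_\theta(s)\Phi$ with $\Phi=\theta-w_{ss}\cdot\nabla\theta-v\cdot\nabla T_{ss}$. Lemma~\ref{lem:heat} gives $\|\theta\|_{H^1}\le c|s|^{-\delta/2}(\|\theta\|_{H^1}+|s|^{-1})$, so $\|\theta\|_{H^1}=O(|s|^{-1-\delta/2})$. Hence $s\Phi=-\nabla h_g\cdot\nabla T_{ss}+O(|s|^{-\delta/2})$ in $L^q$. The last claim of Lemma~\ref{lem:heat} settles type (b).
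\end{proof}

\subsection{Stabilizability, Detectability and Transmission Zeros}

The Hautus tests characterize exponential stabilizability and detectability of the linearized cascade, see \cite[Sec.~2.3]{HPH} and \cite[Sec.~5.2]{CZ}. The following condition is necessary for its detectability.

\begin{assumption}\label{ass:det}
If $\lambda\in\CP$, $A_bx=\lambda x$ and $C_bx=0$, then $x=0$.
\end{assumption}

We say that $(A_b,B_b,C_b)$ has \emph{no zero at} $\lambda$ if
\begin{equation}\label{Eq:Ros}
(x,u_b)\mapsto\big((\lambda-A_b)x-B_bu_b,\ C_bx\big)
\end{equation}
maps $H_b\times\C^m$ onto $H_b'\times\C^p$, and we use the same terminology for other systems. This property includes the Hautus condition for stabilizability at $\lambda$. Let
\[
\ZZ(\lambda)=\big\{(\Psi,\eta)\in H_b\times\C^p\bigm|\langle(\lambda-A_b)x,\Psi\rangle=\eta\cdot C_bx\ \text{ for all }x\in H_b\big\}.
\]
In the next lemma and in Proposition~\ref{prop:generic}(i), Assumption~\ref{ass:obs} may be relaxed to admit arbitrary outlet observations $\langle c_j,x\rangle_{\Gamma_O}$ with $c_j\in L^2(\Gamma_O)^3$.

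\begin{Lemma}\label{lem:corner}
Let Assumption \ref{ass:obs} hold and let $\lambda\in\C$. If $(\Psi,\eta)\in\ZZ(\lambda)$ and $\Psi|_{\Gamma_0}=0$, then $\Psi=0$ and $\eta=0$.
\end{Lemma}
\begin{proof}
\emph{Step 1: The adjoint equations.} Extend $\Psi=(\psi,\phi)$ by zero to $\Omega'$, and extend $w_{ss},T_{ss}$ to $H^1$-functions $w,T$. Test with $x=(v,\theta)\in C_c^\infty(\Omega')^3$ such that $\nabla\cdot v=0$. All boundary terms vanish, and $(\nabla\cdot w)\Psi=0$ almost everywhere. Integration by parts gives
\[
\langle(w\cdot\nabla)v+(v\cdot\nabla)w,\psi\rangle=-\langle v,2\epsilon(\psi)w\rangle,\qquad\langle v\cdot\nabla T,\phi\rangle=-\langle v,T\nabla\phi\rangle .
\]
Consequently, in $\Omega'$ and for some pressure $\mathsf p$,
\begin{subequations}\label{Eq:adj}
\begin{align}
-\tfrac1{Re}\Delta\psi+\nabla\mathsf p&=\eta_v-\lambda\psi+2\epsilon(\psi)w+T\nabla\phi,\qquad\nabla\cdot\psi=0,\label{Eq:adjv}\\
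-\tfrac1{RePr}\Delta\phi&=\eta_\theta-\lambda\phi+w\cdot\nabla\phi+\tfrac{Gr}{Re^2}\psi_2 .\label{Eq:adjt}
\end{align}
\end{subequations}
The source $(\eta_v,\eta_\theta)$ is constant on each zone and zero in $\Omega''$. As $w,T\in L^l$ for all $l<\infty$, the right-hand sides lie in $L^l$ for all $l<2$. Interior regularity and Sobolev embedding give $\nabla\Psi\in L^l_{loc}$ for all $l<\infty$. A second application gives $\Psi\in W^{2,l}_{loc}(\Omega')$ for all $l<\infty$, and in particular $\Psi\in C^{1,1/2}_{loc}$.

\emph{Step 2: $\Psi$ vanishes in $\Omega''$.} Let $\omega=\operatorname{curl}\psi$ and $U=(\psi,\omega,\phi)$. We have $|\Delta\psi|\le c|\nabla\omega|$ and
\[
\operatorname{curl}(2\epsilon(\psi)w+T\nabla\phi)=w\cdot\nabla\omega+O(|\nabla w||\nabla\psi|+|\nabla T||\nabla\phi|).
\]
Taking the curl of \eqref{Eq:adjv}, we see that $U\in H^2_{loc}(\Omega'')$ and $|\Delta U|\le cV(|U|+|\nabla U|)$, where $V=1+|w|+|\nabla w|+|\nabla T|\in L^2$. In the variable $z=\xi_1+i\xi_2$, the function $Y=(U,\partial U,\partial\overline U)\in H^1_{loc}$ therefore satisfies $|\bar\partial Y|\le cV|Y|$.

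Suppose that $Y$ vanishes near a point, which we take as the origin. Let $\chi$ be a cutoff supported in $\{|z|<2a\}\subset\Omega''$ and equal to $1$ for $|z|\le a$. For compactly supported functions, Cauchy's formula and the Hardy--Littlewood--Sobolev inequality give $\|G\|_{L^4}\le c\|\bar\partial G\|_{L^{4/3}}$. Thus, for all $j\in\mathbb N$,
\[
\|(a/z)^j\chi Y\|_{L^4}\le c\|V\|_{L^2(|z|<2a)}\|(a/z)^j\chi Y\|_{L^4}+c\|Y\bar\partial\chi\|_{L^{4/3}} .
\]
For small $a$ the first term on the right is absorbed, and letting $j\to\infty$ shows that $Y=0$ for $|z|<a$. The admissible radius $a$ is locally uniform. Since $Y$ vanishes on a half-disc and $\Omega''$ is connected, $\Psi=0$ in $\Omega''$.

\emph{Step 3: The source vanishes.} Choose Cartesian coordinates in which a zone $Z$ lies in a sector $|\arg z|<\alpha<\pi/2$ and coincides with it near the origin. By Steps 1 and 2, $|\Psi|+|\nabla\Psi|\le c|z|^{1/2}$ in $Z$. So the right-hand sides of \eqref{Eq:adj} differ from $(\eta_v,\eta_\theta)$ by at most $c|z|^{1/2}(1+|w|+|T|)$ in $Z$, and they vanish in $\Omega''$.

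For $\varrho>0$, test \eqref{Eq:adjt} with $e^{-\varrho z}$, and test \eqref{Eq:adjv} with the divergence-free fields $e^{-\varrho z}(1,i)$ and $e^{-\varrho\bar z}(1,-i)$. These are cut off outside a neighborhood of $\overline Z$, the fields through their stream functions. They are harmonic near $\overline Z$, so the left-hand sides contribute zero. As $\varrho\to\infty$,
\[
\int_Ze^{-\varrho z}\,d\xi=\frac{\sin2\alpha+o(1)}{\varrho^2},\qquad\int_Z|z|^{1/2}(1+|w|+|T|)|e^{-\varrho z}|\,d\xi\le c\varrho^{-9/4},
\]
where the second estimate uses $w,T\in L^8$. Since $\sin2\alpha\neq0$, we obtain $\eta_\theta=0$ and $\eta_{v,1}\pm i\eta_{v,2}=0$ on $Z$.

The source thus vanishes everywhere, and Step 2 applies in all of $\Omega'$. Hence $\Psi=0$. Then $\eta\cdot C_b=0$, and $\eta=0$ by linear independence.
\end{proof}

\begin{Proposition}\label{prop:generic}
Let Assumptions \ref{ass:actsens}, \ref{ass:obs} and \ref{ass:det} hold.
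\begin{enumerate}[(i)]
\item Let $m=p$ and let finitely many frequencies $\omega_k$ be given. For an open and dense set of shapes in $L^2(\Gamma_0;\R^3)^p$, the linearized cascade is exponentially stabilizable and detectable and has no zero at any $i\omega_k$.
\item Let $m=2p$, and let the first $p$ inputs be pressure inputs for which $\Pi$ is invertible. For an open and dense set of auxiliary shapes $(b_{p+1},\dots,b_{2p})\in L^2(\Gamma_0;\R^3)^p$, the linearized cascade is exponentially stabilizable and detectable and has no zero in $\CP$.
\end{enumerate}
\end{Proposition}
\begin{proof}
Fix $\lambda\in\CP$. The map $x\mapsto((\lambda-A_b)x,C_bx)$ from $H_b$ to $H_b'\times\C^p$ is Fredholm of index $-p$, and it is injective by Assumption~\ref{ass:det}. Hence $\dim\ZZ(\lambda)=p$. Let $(\Psi_l,\eta_l)_{l=1}^p$ be a basis. With $p$ shapes $b_i$, the map \eqref{Eq:Ros} is onto exactly when $\det(\langle b_i,\Psi_l\rangle_{\Gamma_0})\ne0$. By Lemma~\ref{lem:corner} the traces $\Psi_l|_{\Gamma_0}$ are linearly independent. The determinant is therefore nonzero for some complex shapes, and by multilinearity for an open and dense set of real shapes.

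For (i) we apply this at the points $i\omega_k$ and at the finitely many eigenvalues of $A_b$ in $\CP$. For (ii), the maps \eqref{Eq:Ros} with $B_0$ in place of $B_b$ form an entire Fredholm family of index zero. By Lemma~\ref{lem:degree} they are invertible for large $\lambda\in\CP$. The analytic Fredholm theorem leaves only finitely many exceptional points in $\CP$, and at these we apply the first paragraph to the auxiliary shapes.

If each member of a series connection has no zero at $\lambda$, then the connection has none, as one sees by solving the equations from the output backwards. Since $A_a$ and $A_s$ are Hurwitz, this gives the claims on zeros and stabilizability. Finally, consider an eigenvector of the cascade with eigenvalue in $\CP$ and zero output. Assumption~\ref{ass:actsens} forces $x_a=0$, $y_b=0$ and $x_s=0$, and Assumption~\ref{ass:det} then forces $x=0$. So the cascade is detectable.
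\end{proof}

Part (i) supplies the three properties of the cascade that are derived in \cite{HPH} from its Assumptions 2.6, 2.7 and 3.1. Part (ii), which applies to generic profiles by Lemma~\ref{lem:Pi}, is the basis of the next section.

\section{Robust Output Regulation}\label{Sec:ROR}

We now fix shapes as in Proposition~\ref{prop:generic}(ii). By a \emph{nearby plant} we mean one obtained by small changes of $Re$, $Gr$, $Pr$, $\alpha_v\geq0$, $\alpha_\theta\geq0$, the pressure profiles, the auxiliary shapes and the matrices in \eqref{Eq:actsens}. The functions $P_a$ and $P_s$ must remain diagonal, with the same relative degrees. We keep $x_{ss}$ as the reference point. It need not be a steady state of the new plant, but its residual is a small constant in $H_b'$, which we include in $f$. Let $x_{cl}$ denote the combined state of the plant and the controller, and recall $P$ from \eqref{Eq:signals}.

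\medskip
\noindent\textbf{The Local Robust Finite-Time Regulation Problem.} Given $t_*>0$, find an error feedback controller and constants $\varepsilon,M,\gamma>0$ such that the following hold whenever $\|x_{cl}(0)\|_0+P\le\varepsilon$.
\begin{enumerate}[(I)]
\item A closed-loop solution exists. Every solution extends to $[0,\infty)$ and satisfies $\|x_{cl}(t)\|_0\le M(e^{-\gamma t}+P)$. Moreover, $\sup_t\|x_{cl}(t)\|_0\to0$ as $\|x_{cl}(0)\|_0+P\to0$.
\item Every solution satisfies $y(t)=y_{ref}(t)$ for all $t\ge t_*$.
\item Properties (I) and (II) hold with the same controller for all sufficiently nearby plants.
\end{enumerate}

Let $k=1+\max_ik_i^a$, $r_j=k+d_j+k_j^s$, $r=\max_jr_j$ and $t_0=t_*/2$, and put
\[
\Lambda(s)=\diag\big((s+1)^{r_j}\big)_{j=1}^p,\qquad E(s)=\begin{bmatrix}\diag\big((s+1)^{k_i^a-k}\big)_{i=1}^p\\0_p\end{bmatrix}.
\]

\noindent\textbf{The Finite-Dimensional Controller} is
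\begin{subequations}\label{Eq:cont}
\begin{align}
\dot z&=G_1z+G_2e+\bar\nu_3,\qquad u=(\partial_t+1)^{-k-3}(Kz+\bar\nu_2)+E(\partial_t)\bar\nu_1,\label{Eq:cont1}\\
\bar\nu&=(\bar\nu_1,\bar\nu_2,\bar\nu_3)=Q(\partial_t)\nu,\label{Eq:cont2}\\
\nu_j&\in\rho\,\mathcal U_{r_j}(\zeta^j),\qquad\dot\zeta^j\in\mathcal D_{r_j}(\zeta^j,e_j/\rho),\qquad j=1,\dots,p,\quad t\ge t_0 .\label{Eq:cont3}
\end{align}
\end{subequations}
The signal $\nu$, the states $\zeta^j\in\R^{r_j}$ and the states of the stable filters $Q$ and $E$ are zero until the start-up time $t_0$. The remaining initial states are free. Since $E$ is strictly proper, the switching is internal to the controller and $u$ is continuous. The parameters are chosen in three steps.

\medskip
\noindent\textbf{I Stabilization.} The linearized cascade preceded by the filter $(\partial_t+1)^{-k-3}$ is stabilizable and detectable and has no zero in $\CP$, by the last part of the proof of Proposition~\ref{prop:generic}. Its input and output operators are bounded and of finite rank. Every such system is exponentially stabilized by a strictly proper finite-dimensional compensator; see \cite{JN}, and \cite{PP} for a computable design. Let $(G_1,G_2,K)$ be such a compensator.

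Let $x_e$ consist of $x$, $x_a$, $x_s$, $z$ and the state of this filter, and let $A_e$ be the exponentially stable linear closed-loop operator. For some $\gamma_0\in(0,\frac12]$, the resolvent $S(s)=(s-A_e)^{-1}$ obeys the first bound in \eqref{Eq:res} on all of $\Sigma_{\gamma_0}$, with $1+|s|$ in place of $|s|$. By a Neumann series, this holds uniformly for nearby plants, and so do the estimates below. Let $S_1$ and $P_e$ be the closed-loop transfer functions from $\bar\nu$ to $x_e$ and to $y$. Note that $S_1$ has order $-1/2$ with values in $X^1$.

We use the following Banach spaces of functions on $\R$ that vanish for $t<0$:
\begin{align*}
\EE&=\big\{(v,\theta)\in\CC^{k+1/2}(X^1)\cap W^{k+1,\infty}(X^\delta)\bigm|\theta\in W^{k+1,\infty}(H_\theta)\big\},\\
\FF&=\big\{(F_v,F_\theta)\in\CC^{k+1/2}(X^{-1/2})\bigm|F_\theta\in W^{k+1,\infty}(L^q)\big\}.
\end{align*}
Leibniz' rule, \eqref{Eq:N} and the choice of $q$ give
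\begin{equation}\label{Eq:NEF}
\|N(x,x')\|_\FF\le c\|x\|_\EE\|x'\|_\EE .
\end{equation}

\begin{Lemma}\label{lem:linear}
\begin{enumerate}[(i)]
\item The function $\Lambda P_e-[D_s\Pi D_a,\ 0,\ 0]$ has order $-\delta_1$, and for the nominal plant $P_e(s)$ is surjective for all $s\in\CP$.
\item Let $F\in\FF$, and let $\bar\nu\in L^\infty$ vanish for $t<0$. Then $x_e=S_1(\partial_t)\bar\nu+S(\partial_t)F$, its fluid component $x$ and its output $y$ satisfy
\[
\|x\|_\EE+\sup_t\|x_e(t)\|_1+\textstyle\sum_j\|y_j\|_{W^{r_j,\infty}}\le c\big(\|\bar\nu\|_\infty+\|F\|_\FF\big).
\]
The same holds, uniformly in $0\le\gamma\le\gamma_0/2$, when all functions are multiplied by $e^{\gamma t}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
All transfer functions involved are analytic on $\Sigma_{\gamma_0}$ and bounded on its bounded subsets, so only large $s$ matter for their orders. In the frequency domain $|z|\le c(|\bar\nu|+\|F\|_{-1})$. Inserting \eqref{Eq:cont1} into $x=R(s)(F+B_bP_au)$ gives, in $X^1$,
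\begin{equation}\label{Eq:expansion}
\begin{split}
x={}&R(s)F+(s+1)^{-k}R(s)B_0\big(D_a+O(1/s)\big)\bar\nu_1\\
&+O(|s|^{-k-3})\big(|\bar\nu|+\|F\|_{-1}\big).
\end{split}
\end{equation}
Here and in (i), $D_a$ stands for its leading $p\times p$ block. The first claim of (i) follows from \eqref{Eq:expansion} and Lemma~\ref{lem:degree}. For the second, let $s\in\CP$ and $y\in\C^p$. The filtered cascade has no zero at $s$, so some state and some input $\tilde u$ solve its resolvent equation with output $y$. This state and $z=0$ solve the closed-loop resolvent equation for $\bar\nu=(0,\tilde u,-G_2y)$. Hence $P_e(s)\bar\nu=y$.

In (ii), the bound for $\|x_e(t)\|_1$ follows from (M2). By \eqref{Eq:res} and \eqref{Eq:expansion}, the map $F\mapsto x$ has order $-1/4$ from $X^{-1/2}$ to $X^1$, and order $-3/4+\delta/2<-1/2$ from $X^{-1/2}$ to $X^\delta$. The map $\bar\nu\mapsto x$ has order $-k-1/2$ with values in $X^1$. By \eqref{Eq:lead}, its product with $(s+1)^{k+1}$ is a constant plus a function of order $-\delta/2$, both with values in $X^\delta$. Therefore (M1) and (M2) bound $x$ in $\CC^{k+1/2}(X^1)\cap W^{k+1,\infty}(X^\delta)$. In particular, $y_{b,j}\in W^{k+1,\infty}$ for types (a) and (c).

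The temperature satisfies
\[
\theta=R_\theta(\partial_t)(\Phi+\Phi_1),\qquad\Phi=F_\theta+\theta-w_{ss}\cdot\nabla\theta-v\cdot\nabla T_{ss},
\]
where $\Phi_1$ is the temperature component of $B_bu_b$. Only the auxiliary inputs contribute to $\Phi_1$, and $z$ is bounded, so $\Phi_1\in W^{k+3,\infty}(H_\theta')$ and $R_\theta(\partial_t)\Phi_1\in\CC^{k+3}(H_\theta)$. If $\theta\in\CC^\sigma(H_\theta)$ with $\sigma\le k+1$, then $\Phi\in\CC^\sigma(L^q)$, and Lemma~\ref{lem:heat} with (M1) gives $\theta\in\CC^{\sigma+\delta/2}(H_\theta)$. Starting from $\sigma=k+1/2$, we reach $\theta\in\CC^{k+1+\delta/2}(H_\theta)$ in finitely many steps. Thus $x\in\EE$ and $\Phi\in W^{k+1,\infty}(L^q)$. The last claim of Lemma~\ref{lem:heat} and (M2) now give $y_{b,j}\in W^{k+2,\infty}$ for type (b). The sensor adds $k_j^s$ derivatives. Each step comes with the corresponding norm estimate.

Multiplication by $e^{\gamma t}$ replaces $s$ by $s-\gamma$ in all transfer functions, which does not affect the argument.
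\end{proof}

\noindent\textbf{II Approximate Inversion.} Let $\mathcal A$ be the Banach algebra of transfer functions $a_0+\hat a$ with $a\in L^1(\R_+)$ and norm $|a_0|+\|a\|_{L^1}$. For matrices we take the maximal row sum of the norms. We write $\|\cdot\|_{\mathcal A,\gamma}$ when the kernels are weighted by $e^{\gamma t}$.

\begin{Lemma}\label{lem:Q}
For every $\mu>0$ there are a real proper rational matrix $Q$ with all poles at $-1$ and a number $\gamma\in(0,\gamma_0/2]$ such that $\|\Lambda P_eQ-I\|_{\mathcal A,\gamma}\le\mu/4$ for all sufficiently nearby plants.
\end{Lemma}
\begin{proof}
By Lemma~\ref{lem:linear}(i) and (M2), the nominal $\Lambda P_e$ has entries in $\mathcal A$ and full row rank on $\CP\cup\{\infty\}$. This set is the maximal ideal space of $\mathcal A$ \cite[Sec.~4.18]{HiP}. Let $M_l=\Lambda P_eJ_l$ be the $p\times p$ submatrices, where $J_l$ selects the columns. Their determinants lie in no common maximal ideal, so $\sum_la_l\det M_l=1$ for some $a_l\in\mathcal A$. Then $\sum_la_lJ_l\operatorname{adj}M_l$ is a right inverse of $\Lambda P_e$, and it remains one when we take the real part of its impulse response. Polynomials times $e^{-t}$ are dense in $L^1(\R_+)$, so there is a rational $Q$ of the required form with $\|\Lambda P_eQ-I\|_{\mathcal A}<\mu/8$. By (M2) and dominated convergence, this bound persists for a small weight $\gamma>0$.

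As a nearby plant tends to the nominal one, the constant term of $\Lambda P_e$ converges. The remainder is uniformly of order $-\delta_1$ and converges uniformly on bounded subsets of $\Sigma_{\gamma_0}$. The difference of the remainders therefore has order $-\delta_1/2$ with a constant tending to zero. By (M2) it tends to zero in $\|\cdot\|_{\mathcal A,\gamma}$.
\end{proof}

\noindent\textbf{III The Switching Law.} For $l\ge2$ and $\zeta=(\zeta_0,\dots,\zeta_{l-1})$, Levant's differentiator is
\[
\mathcal D_l(\zeta,\eta)_i=\zeta_{i+1}-L_i|\zeta_0-\eta|^{(l-1-i)/l}\operatorname{Sign}(\zeta_0-\eta),\qquad0\le i<l,
\]
where $\zeta_l=0$, $|\cdot|^0=1$ and $\operatorname{Sign}0=[-1,1]$. We use the following known result.

\begin{Lemma}[Levant \cite{L03,L05}]\label{lem:Levant}
For each $l\ge2$ there are $\mu\in(0,1]$, gains $L_i>0$ and an upper semicontinuous map $\mathcal U_l$ from $\R^l$ to the nonempty closed subintervals of $[-1,1]$ such that
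\[
\eta^{(l)}\in\mathcal U_l(\zeta)+[-\mu,\mu],\qquad\dot\zeta\in\mathcal D_l(\zeta,\eta)
\]
has the following property. For each $a>0$, all solutions with sufficiently small initial state $(\eta,\dots,\eta^{(l-1)},\zeta)$ have norm less than $a$ at all times and vanish after time $a$.
\end{Lemma}

Here $\mathcal U_l$ is the Filippov regularization of a bounded homogeneous $l$-sliding controller, normalized to amplitude one. The differentiation error vanishes in finite time whatever the control is, and the state feedback then brings $\eta$ to zero. By homogeneity, both settling times tend to zero with the initial state. We take the smallest of the numbers $\mu$ for $l=r_1,\dots,r_p$, and fix $Q$ and $\gamma$ by Lemma~\ref{lem:Q}.

\medskip
It remains to analyze the nonlinear closed loop. We begin with the motion for $\nu=0$. Let $\varpi(t)=e^{-\gamma t}\|x_e(0)\|_0+P$ and $\bar t=\min(t,1)$.

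\begin{Lemma}\label{lem:free}
If $\varpi(0)$ is small, the nonlinear cascade with \eqref{Eq:cont1} and $\bar\nu=0$ has a global solution $x_e^0$, and
\[
\|\partial_t^jx_e^0(t)\|_a\le c\,\bar t^{\,-j-a/2}\varpi(t),\qquad t>0,\quad0\le j\le r,\quad a\in\{0,1\}.
\]
\end{Lemma}
\begin{proof}
We use a fixed point argument of Fujita--Kato type \cite{FK}, and may assume $\varpi(0)>0$. Extend the forcing $g=(f,-G_2y_{ref})$ to $\R$ and put $x_g=S(\partial_t)g$. By (M1), $\|x_g\|_{W^{r,\infty}(X^1)}\le cP$. We solve
\[
x_e(t)=x_g(t)+e^{tA_e}\big(x_e(0)-x_g(0)\big)+\int_0^te^{(t-\tau)A_e}N(x,x)(\tau)\,d\tau
\]
in the norm
\[
\|x_e\|_*=\frac{\|x_e\|_{C([0,1];X^0)\cap L^2(0,1;X^1)}}{\varpi(0)}+\sup_{t>0}\ \max_{j\le r,\,a\in\{0,1\}}\frac{\bar t^{\,j+a/2}\|\partial_t^jx_e(t)\|_a}{\varpi(t)} .
\]
The resolvent bounds imply $\|A_e^je^{tA_e}\|_{\LL(X^b,X^a)}\le c\,\bar t^{\,-j-(a-b)/2}e^{-\gamma_0t}$ for $b\le a$. So the first two terms have norm at most $c$.

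Let $F=N(x,x')$ with $\|x_e\|_*,\|x_e'\|_*\le1$. By \eqref{Eq:N},
\[
\|F^{(j)}(t)\|_{-1/2}\le c\,\bar t^{\,-j-3/4}\varpi(0)\varpi(t),\qquad\|F\|_{L^{4/3}(0,1;X^{-1/2})}\le c\varpi(0)^2 .
\]
The energy inequality and the second bound control the integral term in $C([0,1];X^0)\cap L^2(0,1;X^1)$ by $c\varpi(0)^2$. For any $t_1\in(0,t)$, the $j$th derivative of the integral term equals
\[
\int_0^{t_1}\!A_e^je^{(t-\tau)A_e}F\,d\tau+\sum_{i<j}A_e^{j-1-i}e^{(t-t_1)A_e}F^{(i)}(t_1)+\int_{t_1}^t\!e^{(t-\tau)A_e}F^{(j)}\,d\tau .
\]
With $t_1=\bar t/2$ and $b=-1/2$, each term is at most $c\,\bar t^{\,-j-a/2}\varpi(0)\varpi(t)$ in $X^a$. The bilinear term thus has norm at most $c\varpi(0)$, and the contraction principle applies.
\end{proof}

The next lemma reduces the nonlinear system to $p$ scalar equations.

\begin{Lemma}\label{lem:reduction}
Let $\rho$ be small and $\varpi(0)\le\rho$. Let $\nu$ be measurable, with $|\nu|\le\rho$ and $\nu=0$ for $t<t_0$. Then the nonlinear cascade with \eqref{Eq:cont1}--\eqref{Eq:cont2} has a unique global solution $x_e=x_e^0+\tilde x_e$. It depends causally on $\nu$ and has the following properties.
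\begin{enumerate}[(i)]
\item We have $e_j\in W^{r_j,\infty}(t_0,\infty)$ and $|e_j^{(i)}(t_0)|\le c\varpi(0)$ for $i<r_j$. On $(t_0,\infty)$,
\begin{equation}\label{Eq:reduced}
\Lambda(\partial_t)e=\nu+d(\nu)+d^0,\qquad|d^0(t)|\le c\varpi(t),
\end{equation}
where $d(\cdot)$ is causal and $d^0$ does not depend on $\nu$.
\item For $\gamma'\in\{0,\gamma\}$,
\[
\|e^{\gamma't}d(\nu)\|_\infty\le\tfrac\mu2\|e^{\gamma't}\nu\|_\infty,\qquad\sup_te^{\gamma't}\|\tilde x_e(t)\|_1\le c\|e^{\gamma't}\nu\|_\infty .
\]
\item Suppose that $\nu_n\to\nu$ weak-$*$ in $L^\infty$, and that the data are fixed or tend to zero. Then $\tilde x_{e,n}$ converges locally uniformly in $X^1$ to the function $\tilde x_e$ for $\nu$ and the limiting data.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $x^0$ be the fluid component of $x_e^0$, multiplied by a smooth function which is $0$ for $t\le t_0/2$ and $1$ for $t\ge t_0$. By Lemma~\ref{lem:free}, $\|x^0\|_\EE\le c\varpi(0)\le c\rho$. The equation for $\tilde x_e$, which vanishes for $t\le t_0$, is
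\begin{equation}\label{Eq:fixed}
\tilde x_e=S_1(\partial_t)Q(\partial_t)\nu+S(\partial_t)F,\qquad F=N(x^0+\tilde x,\tilde x)+N(\tilde x,x^0).
\end{equation}
By Lemma~\ref{lem:linear}(ii) and \eqref{Eq:NEF}, for small $\rho$ this is a contraction in a ball of radius $c\rho$ in $\EE$. Uniqueness and causality follow from uniqueness of weak solutions.

Now freeze the coefficient $x^0+\tilde x$ in \eqref{Eq:fixed}. The resulting linear equation is a contraction both in $\EE$ and in the smaller space $e^{-\gamma t}\EE$. Hence, for $\gamma'\in\{0,\gamma\}$,
\[
\|e^{\gamma't}\tilde x\|_\EE\le c\|e^{\gamma't}\nu\|_\infty,\qquad\|e^{\gamma't}F\|_\FF\le c\rho\|e^{\gamma't}\nu\|_\infty .
\]
Let $e^0$ be the error for $\nu=0$, and let $y_F$ be the output of $S(\partial_t)F$. Then \eqref{Eq:reduced} holds with
\[
d^0=\Lambda(\partial_t)e^0,\qquad d(\nu)=(\Lambda P_eQ-I)(\partial_t)\nu+\Lambda(\partial_t)y_F .
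\]
By Lemmas \ref{lem:linear}(ii) and \ref{lem:Q}, the gain of $d$ is at most $\mu/4+c\rho\le\mu/2$. This proves (ii). The function $e_j-e_j^0\in W^{r_j,\infty}(\R)$ vanishes for $t\le t_0$, so (i) follows from Lemma~\ref{lem:free}.

For (iii), the operator $S_1(\partial_t)Q(\partial_t)$ has a finite-dimensional input and a kernel in $L^1(\R_+;\LL(\R^p,X^1))$. Approximating the kernel by step functions shows that $S_1Q\nu_n\to S_1Q\nu$ locally uniformly in $X^1$. Also $S(\partial_t)$ has an integrable kernel in $\LL(X^{-1/2},X^1)$. Thus \eqref{Eq:fixed} and \eqref{Eq:N} give, in the norm of $C([0,t_1];X^1)$,
\[
\|\tilde x_{e,n}-\tilde x_e\|\le\|S_1Q(\nu_n-\nu)\|+c\rho\|\tilde x_{e,n}-\tilde x_e\|+c\rho\|x_n^0-x^0\| .
\]
For small $\rho$ the middle term is absorbed, and (iii) follows.
\end{proof}

\begin{Theorem}\label{thm:main}
Let $x_{ss}\in H_b$ be a steady state, and let Assumptions \ref{ass:actsens}, \ref{ass:obs}, \ref{ass:temp} and \ref{ass:det} hold. Choose $p$ pressure profiles from the open and dense set of Lemma~\ref{lem:Pi}, and then $p$ auxiliary shapes from the open and dense set of Proposition~\ref{prop:generic}(ii). For every $t_*>0$ and every sufficiently small $\rho>0$, the controller \eqref{Eq:cont} solves the local robust finite-time regulation problem for the nonlinear cascade system \eqref{Eq:actsens}--\eqref{Eq:abstract}. For the linearized cascade, any prescribed $\varepsilon>0$ can be achieved by increasing $\rho$.
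\end{Theorem}
\begin{proof}
Fix $\rho$ as in Lemma~\ref{lem:reduction} and let $\varepsilon\le\rho$. All constants are uniform for nearby plants, so (III) follows from the proofs of (I) and (II).

\emph{Existence.} By Lemma~\ref{lem:reduction}, $e$ is a bounded causal function of $\nu$. We can therefore construct Euler polygons for \eqref{Eq:cont3}, holding $\nu$ and $\dot\zeta$ constant on intervals of length $1/n$. The maps $\mathcal D_l$ grow at most linearly. Along a subsequence, $\zeta_n$ converges locally uniformly, and $\dot\zeta_n$ and $\nu_n$ converge weak-$*$ on bounded intervals. By Lemma~\ref{lem:reduction}(iii), $e_n$ converges locally uniformly to the error produced by the limit $\nu$. The right-hand sides of \eqref{Eq:cont3} are upper semicontinuous with compact convex values, so the limit is a solution by the convergence theorem \cite[Sec.~1.4]{AC}. The same construction continues any solution given on a bounded interval.

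\emph{Tracking.} For any solution, put $\eta=e_j/\rho$ and $l=r_j$. By \eqref{Eq:reduced},
\[
\eta^{(l)}\in\mathcal U_l(\zeta^j)+\frac{d(\nu)_j+d_j^0}{\rho}-\sum_{i<l}\binom li\eta^{(i)} .
\]
The fraction is bounded by $\mu/2+c\varepsilon/\rho$, which is at most $3\mu/4$ for small $\varepsilon$. Choose $a\le t_*/2$ so that the sum is bounded by $\mu/4$ whenever the state $(\eta,\dots,\eta^{(l-1)},\zeta^j)$ has norm at most $a$. At time $t_0$ this state has norm at most $c\varepsilon/\rho$. Until its norm first reaches $a$, it solves the inclusion of Lemma~\ref{lem:Levant}. For small $\varepsilon$ the norm therefore never reaches $a$, and the state vanishes for $t\ge t_*$. This proves (II). Since $a$ can be taken arbitrarily small, it also shows that $e$ and $\zeta$ tend to zero uniformly on $[t_0,\infty)$ as the data tend to zero.

\emph{Decay.} For almost every $t\ge t_*$ we have $\nu=-d(\nu)-d^0$. Let $J(t_1)$ be the essential supremum of $e^{\gamma t}|\nu(t)|$ over $t\le t_1$. Apply Lemma~\ref{lem:reduction}(ii) to the truncation of $\nu$ at $t_1$. By causality,
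\[
J(t_1)\le\max\big\{\rho e^{\gamma t_*},\ \tfrac12J(t_1)+ce^{\gamma t_1}\varpi(t_1)\big\}.
\]
Thus $e^{-\gamma t_1}J(t_1)\le c(\rho e^{-\gamma t_1}+P)$. The same lemma gives $\|\tilde x_e(t_1)\|_1\le ce^{-\gamma t_1}J(t_1)$, and the states of the filters $Q$ and $E$ obey the same bound. Together with Lemma~\ref{lem:free} and the vanishing of $\zeta$ after $t_*$, this gives the estimate in (I).

\emph{Stability.} Take a sequence of solutions whose data tend to zero. Every subsequence has a further subsequence along which $\nu_n$ has a weak-$*$ limit $\nu$. Since $e_n\to0$, Lemma~\ref{lem:reduction}(iii) shows that $\nu$ produces the error $e=0$ for zero data. Then $\nu=-d(\nu)$, so $\|\nu\|_\infty\le\frac12\|\nu\|_\infty$ and $\nu=0$. Hence $\tilde x_{e,n}$ and the filter states tend to zero locally uniformly. So do $x^0_{e,n}$ in $X^0$ and $\zeta_n$. The decay estimate makes the convergence uniform on $[0,\infty)$, which completes (I).

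Finally, the linearized closed loop is invariant under multiplying $\rho$, the data and all states except $\zeta$ by a common positive factor. This gives the last claim.
\end{proof}

\begin{remark}
No controller $\dot z=G(t,z,e)$, $u=K(t,z,e)$ with $G$ locally Lipschitz in $z$ can achieve (I) and (II). To see this, take $f=0$, zero initial state, and a small smooth nonzero reference supported in $(t_*,\infty)$. Restrict a solution to $[0,t_*]$ and continue it as a solution for the zero reference. By (II) the two solutions have the same error. By uniqueness they have the same $z$, $u$ and $y$, and hence the same reference, a contradiction.
\end{remark}

\begin{remark}
Assumption~\ref{ass:temp} cannot be dropped from the linearized statement. For $x_{ss}=0$ and $f=0$, the linearized temperature solves the heat equation in $\Omega$. Its mean over a zone is then $C^\infty$ for $t>0$ whatever the input, so references of finite smoothness cannot be tracked exactly.
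\end{remark}

\section{Output Tracking Example for the Room Model}\label{Sec:example}

Consider the room of \cite[Sec.~4]{HPH}. There $\Omega=(0,1)^2$, $\Gamma_I=\{0\}\times(\frac58,\frac78)$ and $\Gamma_O=\{1\}\times(\frac18,\frac12)$, and every actuator and sensor has the transfer function $1/(s+1)$. The three observations are the mean of $\theta$ over $\Omega_\theta=(\frac18,\frac28)\times(\frac58,\frac68)$, the mean of $\theta$ over $\Gamma_O$, and the mean of $v_1$ over $\Omega_v=(\frac38,\frac48)\times(\frac28,\frac38)$. Proposition~\ref{prop:generic}(i) applies to these observations. For every steady state satisfying Assumption~\ref{ass:det} and every finite set of frequencies, three generic inlet shapes give a stabilizable and detectable linearized cascade with no zeros at those frequencies.

To apply Theorem~\ref{thm:main}, replace the outlet temperature by the outflow rate $\langle1,v\cdot n\rangle_{\Gamma_O}$. Then $k=2$ and $(r_1,r_2,r_3)=(5,4,4)$. Suppose that Assumption~\ref{ass:det} holds for the new observations and that $T_{ss}$ is not constant on $\partial\Omega_\theta$. With six generic inputs, the nonlinear room then tracks every small reference in $W^{6,\infty}(\R_+;\R^3)$ exactly from time $t_*$ on, for small initial states and disturbances.

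Both conditions can be verified without computation in the following case. Take $T_0\in C_c^\infty(\Omega)$ nonconstant on $\partial\Omega_\theta$, and let $x_{ss}=(0,aT_0)$, maintained by the corresponding body force and heat source. For $a=0$ the operator $A_b$ is block triangular with negative definite diagonal blocks. It is therefore exponentially stable for small $a\ne0$, so Assumptions \ref{ass:temp} and \ref{ass:det} both hold.

\section{Conclusion}\label{Sec:conclusion}

We obtained local, robust and exact finite-time output tracking for the nonlinear Boussinesq room model without a model of the reference and disturbance signals. The result rests on two properties of the room. Pressure inputs reach velocity and temperature observations with relative degrees one and two. In addition, for polygonal zones and a detectable linearization, generic auxiliary inputs remove all zeros from the closed right half-plane.

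The proof gives no explicit bound for the order of the controller or for the admissible size of the data, and it assumes noise-free measurement of the error. Exact tracking of boundary temperatures, and the question whether fewer than $2p$ inputs suffice, are left open.

\end{document}
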